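# A Universally Optimal Overlay Network, With and Without Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dallot et al. recently used predictions to make an overlay network competitive with the best static skip list network (SLN). We determine how much predictions are worth, for every family of networks at once. Our benchmark is an oracle that knows the future. As often as once every $n$ requests, where $n$ is the number of nodes, it installs a network of a family $\mathcal C$ for free.

For every family closed under subnetworks, the best competitive ratio achievable with degree $\Delta$ and no predictions is $\Theta(1+\kappa(\mathcal C)/\log\Delta)$. Here $\kappa(\mathcal C)$ is the number of bits per link needed to describe a member of $\mathcal C$, plus the logarithm of the maximum degree. One distributed algorithm with local routing attains this ratio for all families, while paying for its own adjustments. In particular, a deterministic constant-degree overlay is $O(1)$-competitive, on arbitrary request sequences, with all bounded-degree SLNs, binary search tree networks, grids of fixed dimension and de Bruijn networks.

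A static version, built from an untrusted predicted demand, costs $O(\mathrm{OPT}+\mathrm{KL}(\text{real}\,\|\,\text{predicted}))$ against the same networks, and every route has $O(\log n)$ hops. Among bounded-degree families, each of these two constant-factor guarantees is possible exactly when the family avoids a permutation pattern.

## 1 Introduction

Classic overlay networks treat all pairs of nodes alike and route between them in logarithmically many hops. A *demand-aware* network gives shorter routes to the pairs that communicate most. It can learn about the demand by observing requests [17, 2, 3], or it can be given a prediction.

Dallot, Caldeira, Pourdamghani, Goussevskaia and Schmid [9] take the second approach. They compute an optimal SLN for a predicted demand by dynamic programming, and their overlay LASLiN perturbs the resulting heights. With correct predictions, it matches the best SLN of height at most $\lceil\ln n\rceil$. With arbitrary predictions, its degrees and route lengths are $O(\log^2 n)$ with high probability. Its behavior between these extremes is studied experimentally. They also show that a topology chosen independently of the demand loses a factor $\Omega(\log n/\log\log n)$.

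This leaves three questions. Can an overlay provably degrade smoothly with the error in a pairwise prediction? Which networks besides SLNs can it compete with? Does it need predictions at all, if it may adjust locally and must pay for doing so? We answer all three with one construction.

### 1.1 Our Setup

**Network and Demand.** The nodes are $V=\{0,\dots,n-1\}$, with $n\ge2$, ordered by id. A *network* is a simple graph $G$ on $V$, and $d_G$ is its hop distance. A *request* is an ordered pair of distinct nodes. A *demand* is a probability distribution on requests. We assume no sparsity. Logarithms are binary.

**Overlay Network Algorithms.** A request is routed over the links that exist before it is revealed, at one unit per hop. Afterwards the algorithm may adjust the network. It pays one unit per link created or removed, and one unit per message of $O(1)$ words sent to a node whose id the sender has learned. It has *degree* $\Delta$ if all degrees are at most $\Delta$ between adjustments.

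The node set is fixed. We do not analyze churn or congestion, and we do not optimize constants.

**Prediction Model.** A learning-augmented algorithm receives a predicted demand $\hat W$ and builds a static network. That network then serves a real demand $W$.

### 1.2 Contributions

Our first contribution determines the value of perfect predictions. The terms are defined in Section 2.

> **Main Theorem** (Theorems 1–3). For every $\Delta\ge64$ there is an overlay algorithm of degree $\Delta$, with local routing and no predictions, that is $O(1+\kappa(\mathcal C)/\log\Delta)$-competitive against every closed family $\mathcal C$. For constant $\Delta$ it can be made deterministic.
>
> Conversely, for every closed family $\mathcal C$, every algorithm of degree $\Delta$ without predictions has ratio $\Omega(1+\kappa(\mathcal C)/\log\Delta)$. This holds even if the algorithm is designed for $\mathcal C$, is randomized and centralized, and adjusts for free. All hidden constants are absolute.

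The SLNs that can be predicted to LASLiN have $\kappa=O(\log\log n)$. So an overlay of degree $O(\log n)$ matches them within a constant factor without any prediction. Earlier guarantees for self-adjusting networks either assume a sparse demand [3], or bound the cost by entropies and working sets rather than by the optimum [17, 2].

Our second contribution is a learning-augmented overlay with provable smoothness (Theorem 6). With degree $O(\log n)$, it is $O(1)$-consistent against the same SLNs and all its routes have $O(\log n/\log\log n)$ hops. It needs no dynamic program. We also show that an algorithm which only chooses heights cannot have constant smoothness (Theorem 4).

Our third contribution is a dichotomy (Corollary 7). A closed bounded-degree family either avoids a permutation pattern, and then both problems have constant ratios, or it forces a logarithmic ratio in both.

The upper bounds rest on one structural fact (Lemma 4). Cut the ids into intervals, and join two intervals if the benchmark network has a short path between them. The resulting graph has an orientation with small out-degrees, *however long the intervals are*. A long interval therefore has enough nodes to store a direct shortcut for each of its outgoing edges. A caching rule finds these shortcuts without ever learning the benchmark network.

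## 2 Model and Metrics

**Definition 1 (SLN [9]).** Given heights $h:V\to\mathbb N^+$, the SLN links $u<v$ if $h_x<\min(h_u,h_v)$ for all $u<x<v$. A continuous SLN (C-SLN) allows real heights. Their greedy routing moves monotonically from the id of the source to that of the destination.

A benchmark network is always allowed shortest paths, which only strengthens our upper bounds.

**Definition 2 (Closed Family).** A *subnetwork* is obtained by deleting nodes and links and renumbering the remaining nodes in order. A family of networks, of any sizes, is *closed* if it contains all subnetworks of its members. We assume that some member has a link.

**Definition 3 (Complexity).** Let $t_m$ be the number of members of a closed family $\mathcal C$ with $m$ links and no isolated node. Let $D(\mathcal C)$ be the supremum of the degrees in $\mathcal C$. Define
$$b(\mathcal C)=\max\Big\{1,\ \sup_{m\ge1}\frac{\log t_m}{m}\Big\},\qquad \kappa(\mathcal C)=b(\mathcal C)+\log D(\mathcal C).$$
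For a single network $G$, the values $b(G)$ and $\kappa(G)$ are those of the family of its subnetworks. Thus $\kappa(G)\le\kappa(\mathcal C)$ for $G\in\mathcal C$.

**Definition 4 (Competitive Ratio).** The *oracle* for $\mathcal C$ knows the request sequence $\sigma$ and cuts it into phases of at least $n$ requests. For each phase it picks a network $G\in\mathcal C$ on $V$. It pays $d_G(u,v)$ per request $(u,v)$ and nothing else. Let $\mathrm{OPT}_{\mathcal C}(\sigma)$ be its minimum cost.

An algorithm is *$\rho$-competitive against $\mathcal C$* if there is a function $a$ such that, for every $n$ and every fixed $\sigma$ of length at least $n$, its expected cost is at most $\rho\,\mathrm{OPT}_{\mathcal C}(\sigma)+a(n)$.

Our upper bounds hold with $a=0$.

**Definition 5 (Error and Smoothness).** Let $\mathrm{Cost}(G,W)=\sum_{u,v}W(u,v)\,d_G(u,v)$. The *prediction error* is
$$\eta=\sum_{u,v:\,W(u,v)>0}W(u,v)\,e(u,v),\qquad e(u,v)=\min\Big\{\log n,\ \max\Big\{0,\log\frac{W(u,v)}{\hat W(u,v)}\Big\}\Big\}.$$
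A learning-augmented algorithm is *$\alpha$-smooth against $\mathcal C$* if, for all $W$, $\hat W$ and $G\in\mathcal C$ on $V$, its expected route length under $W$ is at most $\alpha(\mathrm{Cost}(G,W)+\eta)$.

Taking $\hat W=W$ shows that $\alpha$-smoothness implies $\alpha$-consistency. Since $\log y\le y$, the negative terms of the divergence $\mathrm{KL}(W\|\hat W)=\sum W\log(W/\hat W)$ sum to at least $-1$. Hence $\eta\le\mathrm{KL}(W\|\hat W)+1$. Also, if $\hat W\ge W/2$ outside a set of requests of real mass $\varepsilon$, then $\eta\le1+\varepsilon\log n$.

## 3 The Structure of Static Networks

We first bound the complexity of familiar networks. For $w<x<y<z$, the links $\{w,y\},\{x,z\}$ *cross*, and the links $\{w,z\},\{x,y\}$ *nest*.

**Lemma 1.** *Consider the networks whose links split into $k$ classes, each without crossings or without nestings. This family has $b\le4+2\log k$.*

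*Proof.* List the $2m$ link endpoints from left to right, with right endpoints first at each node. For each endpoint, record its class, whether it is a left or right endpoint, and whether it is the first at its node. Within a class, the links are recovered by matching endpoints with a stack (no crossings) or a queue (no nestings).

A class can be labeled by its kind, so we may list the classes without crossings first. For a fixed number of these, there are at most $(4k)^{2m}$ records. The first endpoint is always a left endpoint and first at its node, and the last is always a right endpoint. We may also assume that the first endpoint belongs to the first class of its kind. This leaves at most $\frac{2}{8k}(4k)^{2m}$ records for each of the $k+1$ possible numbers. Hence $t_m\le(4k)^{2m}$. ∎

This gives the following examples.

- SLNs and C-SLNs have no crossings, since a crossing would give both $h_x<h_y$ and $h_y<h_x$. Those of degree at most $D$ have $\kappa\le4+\log D$.
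- The neighbors on one side of an SLN node have distinct heights. So integer heights up to $\lceil\ln n\rceil$ give $\kappa=O(\log\log n)$.
- A binary search tree on $V$ is a subnetwork of the SLN with heights $n-\text{depth}$, so $\kappa=O(1)$.
- Links with a common id difference do not nest. So grids of fixed dimension in row-major order have $\kappa=O(1)$. Hypercubes, and Chord on a full ring, have $\kappa=O(\log\log n)$.
- The de Bruijn links $\{u,(2u+i)\bmod n\}$ split into four classes without nestings, according to $i\in\{0,1\}$ and to whether $2u+i<n$. So $\kappa=O(1)$.

For a permutation $\pi$ of $\{0,\dots,m-1\}$, let $M_\pi$ be the network on $2m$ nodes with links $\{i,m+\pi(i)\}$. A closed family *avoids a pattern* if it omits some $M_\pi$.

**Lemma 2.** *If a closed family $\mathcal C$ avoids a pattern, then $b(\mathcal C)<\infty$.*

*Proof.* A 0–1 matrix *contains* $P$ if some submatrix has a one wherever $P$ does. By Marcus and Tardos [16] and Klazar [15], for every permutation matrix $P$ there is a constant $c$ such that, for all $k$, at most $c^k$ of the $k\times k$ 0–1 matrices do not contain $P$.

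Let $M_\pi\notin\mathcal C$. Obtain $P$ from the matrix of $\pi$ by adding a first column and a last row, with a one where they meet. Suppose the upper triangle of the adjacency matrix of a member contains $P$. The added one lies above the diagonal, so all selected rows precede all selected columns. Then $M_\pi$ is a subnetwork, a contradiction. Thus $t_m\le\sum_{k\le2m}c^k=2^{O(m)}$. ∎

From now on, fix a benchmark network $G$ and write $b=b(G)$. The *weight* of a path is $\sum_x(b+\log\deg_G x)$, summed over its nodes. Let $\lambda(u,v)$ be the least weight of a path from $u$ to $v$. For $u\neq v$,
$$2\le\lambda(u,v)\le2\kappa(G)\,d_G(u,v).\tag{1}$$
We state our upper bounds in terms of $\lambda$. They are therefore meaningful even when $G$ has a few nodes of very large degree.

**Lemma 3.** *In any graph, at most $2^L$ paths from a given non-isolated node satisfy $\sum_x(1+\log\deg x)\le L$.*

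*Proof.* Consider a random walk that stops with probability $1/2$ at each step, and otherwise moves to a uniformly random neighbor. Each such path is the whole trajectory with probability at least $2^{-L}$. These events are disjoint. ∎

**Lemma 4 (Interval Lemma).** *Let $L\ge2$, and partition $V$ into intervals of at most $s$ nodes. Let $F$ be the graph that joins two distinct intervals $I,J$ if $\lambda(u,v)\le L$ for some $u\in I$ and $v\in J$. Then $F$ has maximum degree at most $s2^L$, and it has an orientation with out-degrees at most $2^{4L}$.*

*Proof.* The degree bound follows from Lemma 3, since $b\ge1$.

Let $X$ be a set of $k\ge1$ intervals, each with at least $d\ge1$ neighbors in $X$. We show that $d\le2^{4L}$. There are at least $d^k$ maps $f:X\to X$ that send every interval to one of its neighbors, and we encode each of them.

Given $f$, choose for every $I\in X$ a path $P_I$ of weight at most $L$ that starts in $I$ and ends in $f(I)$. Each interval of $X$ contains exactly one starting node. The union $H$ of these paths has no isolated node, at most $kL$ nodes, and at most $kL/b$ links. Record the following.

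1. The network $H$, renumbered in order. It has at most $\sum_{m\le kL/b}2^{bm}\le2\cdot2^{kL}$ possible values.
2. The set of starting nodes in $H$. It has at most $2^{kL}$ values.
3. For each starting node, its path in $H$. Degrees in $H$ are at most those in $G$, so Lemma 3 leaves at most $2^{kL}$ values in total.
4. For each $I$, one bit telling whether the starting node in $f(I)$ is greater than the end of $P_I$.

This record determines $f$. The $i$-th smallest starting node belongs to the $i$-th interval of $X$. Since $f(I)$ is an interval, no other starting node lies between the end of $P_I$ and the starting node in $f(I)$. So the latter is either the smallest starting node greater than that end, or the largest one not greater than it. The bit says which.

Hence $d^k\le2\cdot2^{3kL+k}\le2^{4kL}$. Every nonempty subgraph of $F$ thus has a vertex of degree at most $2^{4L}$. Repeatedly remove such a vertex, orienting its remaining edges away from it. ∎

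## 4 Block Networks

We now describe the topology shared by our algorithms. It does not depend on $G$.

**Backbone.** Let $N$ be the power of two with $n\le N<2n$. The *backbone* is the complete binary tree with leaves $0,\dots,N-1$. Its *vertices* are hosted by the nodes. Node $u$ hosts leaf $u$, and the other vertices are spread so that each node hosts at most four in total.

**Blocks and Slots.** A *level* is an integer $j\ge1$ with $s_j:=2^{2^j}<N$. A *block* of level $j$ is the set of $s_j$ leaves below a vertex of height $2^j$, called its *head*. The $\sqrt{s_j}$ descendants of the head at height $2^{j-1}$ are the *slots* of the block. A vertex is the head of at most one block and a slot of at most one block.

**Shortcuts and Directories.** A slot of a block $I$ is either empty or holds a *shortcut* for a pair $\{I,J\}$, where $J$ is another block of the same level.

The *directory* of $I$ consists of all slots that hold a shortcut for a pair containing $I$. These slots may belong to $I$ or to other blocks. They are linked into an AVL tree, sorted by the other block of the pair, with ties broken by slot. They also form a doubly linked list, sorted by age. The head of $I$ stores the size of the directory and is linked to the root of the tree and to both ends of the list.

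Thus a shortcut for $\{I,J\}$ lies in the directories of both $I$ and $J$, and joins them. We require that a directory of level $j$ have at most $s_j^2$ elements. Its depth is then $O(2^j)$.

A vertex has at most 3 backbone links, 3 links as a head, and 10 links as a slot. So every node has degree at most 64 and stores $O(1)$ words.

### 4.1 Procedures

**Route.** A request $(u,v)$ climbs the backbone from leaf $u$. At each vertex it does the following.

1. If the vertex is an ancestor of $v$, descend to $v$.
2. Otherwise, if the vertex is the head of a block $I$ of level $j$, let $J$ be the block of level $j$ containing $v$. Search the directory of $I$ for $J$.
   - If a shortcut is found, climb from it through the directory of $J$ to the head of $J$, and descend to $v$.
   - If none is found, return to the head of $I$. We say that the request *misses* at level $j$ on the pair $\{I,J\}$.
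3. If the request has not been delivered, move to the parent.

Every decision uses only the state of the current node and a header of $O(1)$ words.

**Insert and Remove.** To insert a shortcut, write it into an empty slot and add that slot to both directories. To remove it, delete the slot from both directories and empty it. AVL operations are performed by relinking, so a shortcut never moves. At level $j$, each procedure costs $O(2^j)$.

**Lemma 5.** *A request that never misses takes $O(1)$ hops. A request whose last miss is at level $j$ takes $O(2^j)$ hops. Every request takes $O(\log n)$ hops.*

*Proof.* The missed levels form an initial segment $1,\dots,j$, possibly with $j=0$. The request climbs no higher than height $2^{j+1}$: either it is delivered by level $j+1$, or that level does not exist and $\log N\le2^{j+1}$. The directory walks take $\sum_{i\le j+1}O(2^i)$ hops. Finally, $2^j\le\log N$. ∎

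Next we relate the levels to $G$. Let $L_j=2^j/16$, and call a request *$j$-near* if $\lambda(u,v)\le L_j$. Let $F_j$ join two distinct blocks of level $j$ if there is a $j$-near request between them. By (1), there are no $j$-near requests for $j\le4$. For $j\ge5$, orient $F_j$ by Lemma 4.

**Lemma 6 (Spare Capacity).** *Let $j\ge5$ be a level and $s=s_j$. Then $F_j$ has at most $Ns^{-3/4}$ edges. For all nonnegative weights $w$ on the blocks of level $j$,*
$$\sum_{(I\to J)\in F_j}\Big(\frac{w(I)}{\sqrt s}+\frac{2w(I)+2w(J)}{s^2}\Big)\le\frac{s^{-1/8}}2\sum_Iw(I).$$

*Proof.* Since $2^{L_j}=s^{1/16}$, out-degrees are at most $s^{1/4}$ and degrees are at most $s^{17/16}$. There are $N/s$ blocks, which gives the first claim. The coefficient of $w(I)$ on the left is at most $s^{-1/4}+2s^{-15/16}$. This is at most $s^{-1/8}/2$, because $s\ge2^{32}$. ∎

### 4.2 The FIFO Block Network

**Algorithm 1 (FIFO).** Start with all slots empty. After delivering a request, consider each level $j$ at which it missed, say on $\{I,J\}$. For $K=I$ and then for $K=J$:

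1. Take the next slot of $K$ in cyclic order, and remove the shortcut it holds, if any.
2. Insert a shortcut for $\{I,J\}$ in this slot.
3. While the directory of $I$ or of $J$ has more than $s_j^2$ elements, remove the oldest shortcut of that directory.

The heads involved are found by climbing from $u$ and $v$ together. Both blocks store the shortcut because the algorithm does not know the orientation of $F_j$.

**Theorem 1.** *For every network $G$ on $V$ and every window of $T$ consecutive requests $(u_i,v_i)$, the cost of FIFO in the window, including adjustments, is*
$$O\Big(\sum_{i=1}^T\lambda(u_i,v_i)+T\log\big(2+n/T\big)\Big).$$
*In particular, FIFO is $O(\kappa(\mathcal C))$-competitive against every closed family $\mathcal C$.*

*Proof.* Let $m_j$ be the number of misses at level $j$ in the window. By Lemma 5 and the cost of the procedures, FIFO pays $O(T+\sum_j2^jm_j)$.

Fix a level $j$ and write $s=s_j$. Let $a_j$ be the number of requests in the window that are not $j$-near. There are three kinds of misses.

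- Misses on pairs outside $F_j$. There are at most $a_j$.
- The first miss in the window on each pair of $F_j$. There are at most $\min\{T,Ns^{-3/4}\}$.
- The later misses on pairs of $F_j$, which we call *repeated*. They occur only if $j\ge5$.

Let $w(I)$ count the misses at level $j$ in the window on pairs containing $I$. Then $\sum_Iw(I)=2m_j$.

Consider an edge $I\to J$ of $F_j$ and two consecutive misses on it. The first put a shortcut in a slot of $I$. This shortcut was removed before the second, for one of two reasons.

- *Its slot was reused.* Then at least $\sqrt s$ misses involving $I$ occurred in between.
- *It was the oldest in an overfull directory of some $K\in\{I,J\}$.* That directory then held $s^2$ younger shortcuts. At most one came from the first miss, and each later miss involving $K$ added two. Since $s^2$ is even, at least $s^2/2$ misses involving $K$ occurred in between.

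For a fixed pair, the gaps between consecutive misses are disjoint. So the number of repeated misses on $I\to J$ is at most
$$\frac{w(I)}{\sqrt s}+\frac{2w(I)+2w(J)}{s^2}.$$
By Lemma 6, there are at most $s^{-1/8}m_j\le m_j/2$ repeated misses in total. Therefore
$$m_j\le2a_j+2\min\{T,Ns_j^{-3/4}\}.$$

A request contributes to $a_j$ only if $2^j<16\lambda(u_i,v_i)$. Hence $\sum_j2^ja_j\le32\Lambda$, where $\Lambda=\sum_i\lambda(u_i,v_i)$. The cost is thus
$$O\Big(T+\Lambda+\sum_j2^j\min\{T,Ns_j^{-3/4}\}\Big).\tag{2}$$

Let $y=\log(2+N/T)$. The levels with $2^j\le2y$ contribute at most $4yT$ to the last sum. At the other levels $N\le T\sqrt{s_j}$, so they contribute at most $T\sum_j2^js_j^{-1/4}=O(T)$. This proves the bound.

For the competitive ratio, apply the bound to each phase of the oracle. There $T\ge n$, and the claim follows from (1). ∎

A larger degree shortens the routes. For $\Delta\ge64$, let $r=\lfloor\log_{64}\Delta\rfloor=\Theta(\log\Delta)$. The *$\Delta$-power* of a block network links every two nodes at distance at most $r$. Its degree is at most $\sum_{i<r}64\cdot63^i\le64^r\le\Delta$.

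Each node of the power keeps a copy of the states of its neighbors. It can then simulate $r$ hops of Route and take them as one. A route of $\ell$ hops shrinks to at most $\lceil\ell/r\rceil$ hops. Adjustments become more expensive, so we make them rarer.

**Algorithm 2 ($\Delta$-FIFO).** Route in the $\Delta$-power of a block network that uses only the levels $j\ge j_0$, where $j_0$ is the least integer with $2^{2^{j_0}}\ge\Delta^6$. After each request, independently with probability $p=\Delta^{-3}$, adjust as in FIFO and update the power.

**Theorem 2.** *For every network $G$ and every fixed window of $T\ge n$ requests in a fixed sequence, the expected cost of $\Delta$-FIFO in the window, including adjustments, is*
$$O\Big(\Big(1+\frac{\kappa(G)}{\log\Delta}\Big)\sum_{i=1}^Td_G(u_i,v_i)\Big).$$
*Every route has $O(1+\log n/\log\Delta)$ hops.*

*Proof.* Call a request *sampled* if its coin calls for an adjustment. The underlying block network runs FIFO, with the levels $j\ge j_0$, on the sampled requests alone. Let $C$ be its routing and adjustment cost on the sampled requests of the window.

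Dropping the low levels changes Lemma 5 in one way: a request without a miss now takes $O(2^{j_0})=O(\log\Delta)$ hops. Every request still takes $O(\log n)$ hops in the block network, which gives the claim on route lengths. The count of misses is unchanged. The last sum in (2) now starts at $j_0$ and is at most
$$N\Delta^{-3}\sum_j2^js_j^{-1/4}=O(pn).$$
Apply (2) with these changes to the sampled requests, and take expectations. With $\Lambda$ summed over the whole window,
$$\mathbb E\,C=O\big(p\,(T\log\Delta+\Lambda+n)\big).$$

Let $\ell_i$ be the length of the route of request $i$ in the block network. It is independent of the coin of request $i$, so $p\sum_i\mathbb E\,\ell_i\le\mathbb E\,C$. The expected routing cost in the power is therefore at most
$$T+\frac{\mathbb E\,C}{pr}=O\Big(T+\frac{\Lambda+n}{\log\Delta}\Big).$$

An adjustment of cost $k$ in the block network changes the state of $O(k)$ nodes. Only the $O(k\Delta)$ nodes within $r$ hops of these, in the new block network, need new links or copies. Each of them explores its $r$-hop neighborhood again and relinks, at cost $O(\Delta)$. So all adjustments cost $O(\Delta^2\,\mathbb E\,C)$ in expectation. This is within the bound above, since $\Delta^2\le1/(pr)$. We conclude by (1) and $T\ge n$. ∎

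### 4.3 Optimality for Every Family

**Theorem 3.** *Let $\mathcal C$ be a closed family and $\Delta\ge2$. If an algorithm of degree $\Delta$ without predictions is $\rho$-competitive against $\mathcal C$, then*
$$\rho\ge\max\Big\{1,\frac{\kappa(\mathcal C)}{18\log\Delta}\Big\}.$$
*This holds even if only its routing cost is counted.*

*Proof.* Each random sequence below can be made arbitrarily long, so the term $a(n)$ plays no role. Repeating one request on two nodes shows that $\rho\ge1$.

*Degree.* For every positive integer $D\le D(\mathcal C)$, the family contains a star with $D$ leaves. Send requests from its center to independent uniformly random leaves. The oracle pays 1 per request. In a network of degree $\Delta$, at most $(2\Delta)^R$ other nodes lie within distance $R$ of the center. Taking $R=\log(D/2)/\log(2\Delta)$ gives
$$\rho\ge\frac{\log D-1}{2\log(2\Delta)}.$$

*Description length.* Fix $m$ with $t_m\ge1$. The networks counted by $t_m$ have at most $2m$ nodes. So some set $S$ of at least $t_m/(2m)$ of them have the same number $n$ of nodes.

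In each phase, draw $H\in S$ independently and uniformly. Request its links $(u,v)$, with $u<v$, in lexicographic order, and then repeat this list once. The phase has $2m\ge n$ requests, and the oracle pays $2m$.

Fix the coins of the algorithm and all earlier phases. Suppose the first pass over $H$ takes at most $R$ hops. Record its nondecreasing sequence of sources, which has at most $2^{m+n}\le2^{3m}$ possible values. For each hop, record the rank of the link taken among the links of the current node, and whether the route ends there. After padding, the hops have at most $(2\Delta)^R$ possible records.

These records determine $H$. By simulating the algorithm, we know its network before each request, and the recorded route then reveals the destination.

Take $R=(\log t_m-5m)/\log(2\Delta)$. Then at most $t_m/4^m\le|S|/2$ networks have a first pass of at most $R$ hops. The expected cost of the phase is at least $R/2$, so
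$$\rho\ge\frac{(\log t_m)/m-5}{4\log(2\Delta)}.$$

Taking suprema over $D$ and $m$ gives $\kappa(\mathcal C)\le6+6\rho\log(2\Delta)\le18\rho\log\Delta$. ∎

Theorems 1–3 prove the Main Theorem.

## 5 Learning-Augmented Block Networks

We now consider overlays that never adjust and rely on a prediction instead. We begin with two lower bounds. The first shows that a smooth overlay cannot itself be an SLN.

**Theorem 4.** *Suppose a possibly randomized algorithm always outputs an SLN or C-SLN, of any degree, with greedy routing. If it is $\alpha$-smooth against the SLNs of degree at most 3 on $n=3m$ nodes, then $\alpha=\Omega(\log n)$.*

*Proof.* Let $x$ be uniform in $B=\{m,\dots,2m-1\}$. Let $W_1$ be the distribution of $(x,2m-1-x)$, and $W_2$ that of $(x,4m-1-x)$. Predict $\hat W=(W_1+W_2)/2$. For either real demand, $\eta=1$.

The heights $h_y=|y-m+\frac12|+\frac12$ link exactly the consecutive nodes and the pairs symmetric about $m-\frac12$. This SLN has degree at most 3 and serves $W_1$ in one hop. The same construction about $2m-\frac12$ serves $W_2$.

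Now take the heights chosen by the algorithm. Build a binary search tree on $B$ by making a highest node the root and recursing on both sides. If $z$ is a proper ancestor of $x$, then $z$ is at least as high as every node between them, including $x$. So no link from one of these nodes passes over $z$. The monotone route that leaves $x$ in the direction of $z$ must therefore visit $z$.

The two routes from $x$ thus have total length at least the depth of $x$. The average depth in a binary tree with $m$ nodes is $\Omega(\log m)$. So the expected cost is $\Omega(\log n)$ for $W_1$ or for $W_2$. ∎

The second bound limits the families against which any overlay can be smooth.

**Theorem 5.** *Fix $\Delta\ge2$. If $\mathcal C$ contains every $M_\pi$, then an $\alpha$-smooth algorithm of degree $\Delta$ has $\alpha=\Omega(\log n)$, for all large $n$ divisible by 4.*

*Proof.* Let $n=2m$, with $m\ge2^{12}$ even, and let $R=\log m/(2\log(2\Delta))$. In a network $H$ of degree $\Delta$, each node has at most $\sqrt m$ others within distance $R$. Say that $H$ *fits* $\pi$ if at least half of the pairs of $M_\pi$ are within distance $R$ in $H$. For a uniformly random $\pi$, this has probability at most
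$$2^m\Big(\frac{\sqrt m}{m/2}\Big)^{m/2}\le m^{-m/8}.$$

There are at most $n^{\Delta n}\le m^{4\Delta m}$ networks of degree $\Delta$. Draw $k=80\Delta$ independent permutations. The probability that some network fits at least half of them is at most $m^{4\Delta m}\,2^k\,m^{-5\Delta m}<1$. Fix permutations for which no network does.

Let $W_i$ be uniform on the links of the $i$-th matching, directed from left to right. Predict the average of the $W_i$. Averaged over $i$, every network of degree $\Delta$ has cost at least $R/4$. So the algorithm has expected cost at least $R/4$ on some $W_i$. For that demand the matching itself costs 1, and $\eta\le\log k$. ∎

We now fill the slots of a block network from the prediction. For distinct blocks $I,J$ of one level, let $q(I,J)$ be the predicted mass of the requests between them, in both directions. Let $q(I)=\sum_{J\ne I}q(I,J)$. Then $\sum_Iq(I)\le2$ at each level.

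**Algorithm 3 (THRESHOLD).** At each level $j$, block $I$ stores a shortcut for $\{I,J\}$ in one of its slots exactly when
$$q(I,J)>\frac{q(I)}{\sqrt{s_j}}+\frac{2q(I)+2q(J)}{s_j^2}.$$
The output is the $\Delta$-power of this block network.

The rule respects both capacities. The first term ensures that $I$ uses at most $\sqrt{s_j}$ slots. Every pair in the directory of $I$ has $q(I,J)>2q(I)/s_j^2$ and at most two shortcuts, so the directory has at most $s_j^2$ elements.

The rule involves only the predicted traffic of the two blocks. It is unchanged by scaling $\hat W$, so no global normalization is needed.

**Theorem 6.** *For every $\Delta\ge64$, all demands $W,\hat W$ and every network $G$ on $V$, the average route length of THRESHOLD under $W$ is*
$$O\Big(\Big(1+\frac{\kappa(G)}{\log\Delta}\Big)\mathrm{Cost}(G,W)+\frac{\eta}{\log\Delta}\Big).$$
*Whatever the prediction, its degree is at most $\Delta$ and every route has $O(1+\log n/\log\Delta)$ hops.*

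*Proof.* The last sentence follows from Lemma 5 and the definition of the power.

Let $B_j$ be the set of $j$-near requests that miss at level $j$. It is empty for $j\le4$. The blocks of a request in $B_j$ form an edge $I\to J$ of $F_j$ for which $I$ stores no shortcut. So $q(I,J)$ is at most the threshold. Lemma 6 with $w=q$ gives
$$\hat W(B_j)\le s_j^{-1/8}=2^{-2L_j}.$$

Let $z(u,v)$ be the largest $L_j$ with $(u,v)\in B_j$, or 0 if there is none. Then $z\le\log n$, and
$$\sum_{u,v}\hat W(u,v)\,2^{z(u,v)}\le1+\sum_{j\ge5}2^{-L_j}\le2.\tag{3}$$
If the last miss of $(u,v)$ is at level $j$, then $\lambda(u,v)>L_j$ or $z(u,v)\ge L_j$. By Lemma 5, its route in the block network has $O(\lambda(u,v)+z(u,v))$ hops.

It remains to average $z$ under the real demand. With $e$ as in Definition 5, every request of positive real mass satisfies
$$z\le e+2^z\,\hat W/W.$$
This is clear if $e=\log n$. Otherwise $\hat W>0$, and $z-e\le\log(2^z\hat W/W)\le2^z\hat W/W$.

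Multiplying by $W$, summing and using (3) gives $\sum Wz\le\eta+2$. The average route length in the power is therefore
$$O\Big(1+\frac{\sum_{u,v}W(u,v)\lambda(u,v)+\eta}{\log\Delta}\Big).$$
The claim follows from (1) and $\mathrm{Cost}(G,W)\ge1$. ∎

Note that $G$ may be the best network for the *real* demand. To compare with LASLiN, take $\Delta=\Theta(\log n)$ and let $G$ be the best SLN of height at most $\lceil\ln n\rceil$. THRESHOLD then costs $O(\mathrm{Cost}(G,W)+\eta/\log\log n)$. Its longest route has $O(\log n/\log\log n)$ hops, which is optimal for this degree.

**Corollary 7 (Dichotomy).** *For a closed family $\mathcal C$ of bounded degree, the following are equivalent.*

1. *$\mathcal C$ avoids a pattern.*
2. *Some constant-degree overlay without predictions is $O(1)$-competitive against $\mathcal C$.*
3. *Some constant-degree learning-augmented overlay is $O(1)$-smooth against $\mathcal C$.*

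*If they fail, both ratios are $\Omega(\log n)$ for infinitely many $n$. A fixed balanced binary tree already achieves $O(\log n)$.*

*Proof.* If $\mathcal C$ avoids a pattern, then $\kappa(\mathcal C)<\infty$ by Lemma 2, and Theorems 1 and 6 apply. Otherwise, Theorem 5 bounds the smoothness. For the competitive ratio, run the proof of Theorem 3 with $S$ the set of all $M_\pi$ on $n=2m$ nodes and with $m!$ in place of $t_m$. It gives $\rho=\Omega(\log n)$. ∎

## 6 Related Work

**Demand-aware networks.** The question studied here, and the SLN benchmark, come from Dallot et al. [9]. SplayNet [17] bounds its cost by the entropies of the sources and destinations. These can be $\Theta(\log n)$ when the optimum is constant. The self-adjusting SLNs of Avin, Salem and Schmid [2] satisfy working set bounds.

Avin, Mondal and Schmid [1] design near-optimal static networks for known demands that are sparse or otherwise restricted. Figiel et al. [11] handle general known demands by adding Steiner nodes.

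The closest online result is ReNets, by Avin and Schmid [3]. It is statically optimal against all networks of the same degree. It uses a coordinator, and requires that windows of $\Omega(n\log n)$ requests contain only $O(n)$ distinct pairs. We instead allow every sequence and determine the ratio for each benchmark family. Joining two search trees at a common helper node is an idea of [1, 3]. We apply it to blocks of all scales rather than to single nodes.

Expert algorithms can also compete with the best of a known set of configurations [5]. Applied to networks, they evaluate the candidates centrally and replace the whole topology when they switch.

**Pattern avoidance and data structures.** Doubly exponential scales appear in Iacono's unified structure [13]. Berendsohn, Kozma and Opler [4] showed that pattern-avoiding access sequences have linear offline cost in binary search trees. Optimal online bounds were obtained by Dürr et al. [10] and by Cao, Qi and Wang [7]; see also [12].

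The work of Cao et al. is closest in technique. It caches blocks of keys at doubly exponential scales and counts occupied cells with the Marcus–Tardos theorem. In these works the access sequence avoids a pattern. Here the sequence is arbitrary and the condition is on the competing network. This requires controlling all its short paths, with storage distributed among the nodes.

Bounding the density of an ordered structure by counting its substructures is the idea behind Cibulka's comparison of the Füredi–Hajnal and Stanley–Wilf constants [8]. The corresponding growth dichotomy for ordered graphs belongs to the theory of twin-width [6]. Lemma 4 applies such counting to systems of paths. Its single-exponential dependence on $L$ is what yields a constant competitive ratio.

Storing each edge of a sparse graph at one endpoint goes back to Kannan, Naor and Rudich [14]. Our count of repeated misses follows the analysis of paging with a larger cache by Sleator and Tarjan [18].
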